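# Hidden Convexity and Global Convergence of EM in the Two-component Mixture Model with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-groups model in which the prior probability of a signal depends on covariates and the signal density is unknown. Its likelihood is not concave. Existing theory covers global maximizers and other points whose likelihood exceeds that of the truth, whereas practice uses whatever the EM algorithm returns. We show that, written in terms of the prior odds of the null, the model is the conditional law of a convex family of joint densities. Take any convex class of signal densities and any class of priors that is closed under harmonic means and satisfies an overlap condition. Then every stationary point of the sample likelihood attains the entropy rate of the nonparametric maximum likelihood estimator, even under misspecification. When the model is correct, EM reaches this accuracy from every starting point, with an optimization error of order $(\log n)^2/k$ after $k$ steps in the standard examples. For monotone priors this gives the minimax rate $n^{-2/3}$, and a second argument removes the overlap condition. The logistic class is not closed under harmonic means and can have inconsistent local maxima. Its harmonic hull has none and retains a near-parametric rate.

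**Keywords:** EM algorithm, Hellinger risk, local false discovery rate, nonconvex optimization, nonparametric maximum likelihood, two-groups model.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., where $Y_i\in\mathcal Y\subset\mathbb R$ is a test statistic and $X_i\sim m$ is a covariate. The two-groups model with covariates [9, 22] takes the conditional density of $Y$ given $X=x$ to be

$$p_\theta(y|x)=\pi(x)f(y)+\{1-\pi(x)\}f_0(y),\qquad \theta=(\pi,f)\in\Theta:=\Pi\times\mathfrak F. \tag{1}$$

The null density $f_0>0$ is known. The prior signal probability $\pi$ and the signal density $f$ are unknown, and both may be infinite dimensional. Two instances are in wide use.

**Example 1.1 (Ordered hypotheses).** Here $\Pi$ is the class $\Pi_\uparrow$ of nondecreasing functions of a real covariate. The class $\mathfrak F$ is either $\mathfrak F_\downarrow$, the nonincreasing densities on $[0,1]$ with $f_0\equiv1$, or $\mathfrak F_{\rm Gauss}$, the unit-variance Gaussian location mixtures with $f_0=\phi$; see [6, 9].

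**Example 1.2 (FDR regression).** Here $\mathfrak F=\mathfrak F_{\rm Gauss}$, and $\Pi=\Pi_{\rm logit}$ consists of the functions $\sigma(\beta^\top x)$ with $\sigma(t)=1/(1+e^{-t})$; see [9, 22].

Deb, Saha, Guntuboyina and Sen [9] proposed to fit (1) by nonparametric maximum likelihood (NPMLE), using EM. They proved a Hellinger risk bound for every *approximate MLE*, meaning every point whose likelihood is at least that of the true parameter. This property cannot be checked from the data, and because the likelihood is not concave, nothing ensures that EM delivers it. Their Remark 3.2 points out the difficulty, and their Appendices E.4 and E.5 examine it by simulation. We settle the question in this paper.

### 1.1 Our contributions

**Hidden convexity.** The bilinear model (1) is the conditional law of a family that is affine in $(1/\pi,f)$. The relevant property of $\Pi$ is therefore convexity of $\{1/\pi:\pi\in\Pi\}$. Many natural classes have it (Section 2).

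**Stationary points.** For such classes all stationary points of the sample likelihood obey one oracle inequality (Theorem 3.1). It needs no lower bound on the signal strength and does not assume that (1) holds. Its constant depends on how much the priors in $\Pi$ can oscillate. For monotone priors we remove this dependence: every stationary point is either accurate or essentially the pure null (Theorem 3.2).

**Global convergence of EM.** Our main result is a nonasymptotic bound on the $k$-th EM iterate, from an arbitrary start and with the same sample used at every step (Theorems 4.1 and 4.2). In Example 1.1, with priors bounded away from 0 and 1, it reads

$$\text{squared Hellinger error}\ \lesssim\ n^{-2/3}+(\log n)^2/k .$$

**The logistic link.** Example 1.2 can have an inconsistent local maximum at which EM is stuck (Proposition 3.3). Enlarging $\Pi_{\rm logit}$ to its harmonic hull removes all such points and keeps a near-parametric rate (Corollary 4.3).

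**Testing and extensions.** The guarantees carry over to local false discovery rates (Section 5) and to signal densities that depend on the covariates (Section 6). All proofs are in the appendix.

### 1.2 Literature review

The closest papers are [9] and Cao, Chen and Zhang [6]. The latter run EM with two isotonic M-steps for $\Pi_\uparrow\times\mathfrak F_\downarrow$, and develop their theory for the global maximizer. We know of no earlier global guarantee for EM in model (1).

General results on EM give convergence to stationary points [28], or convergence from a good start [1, 10]. Global results concern concave likelihoods [7] or particular parametric mixtures, for example [5, 8, 12, 16]. Bad local maxima occur already for three Gaussians [15].

We borrow several ideas. The use of first-order conditions to bound the Hellinger risk in convex models is classical [19, 20, 25], and its robustness to misspecification is due to Baraud and Birgé [2]. Our telescoping argument adapts that of Csiszár and Tusnády [7] to weights that change with the iteration. Linear-fractional maps are known to preserve segments, and when the normalizer is the same for all observations this gives an exactly concave reparametrization [4]. In (1) the normalizer varies with $x$, which is the source of the difficulty. That gradients of a nonconvex criterion may point towards the truth has been exploited in finite dimensions in [11, 17, 30].

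## 2 Hidden convexity in model (1)

Let $z\in\{0,1\}$ be the latent label, and put

$$s_\theta(x)=1/\pi(x),\qquad q_\theta(0,y|x)=\{s_\theta(x)-1\}f_0(y),\qquad q_\theta(1,y|x)=f(y). \tag{2}$$

With $q_\theta(y|x)=\sum_z q_\theta(z,y|x)$, we have

$$p_\theta(y|x)=\frac{q_\theta(y|x)}{s_\theta(x)},\qquad s_\theta(x)=\int q_\theta(y|x)\,dy. \tag{3}$$

The product $\pi(x)f(y)$ has disappeared: $q_\theta$ is affine in $(1/\pi,f)$.

**Definition 2.1.** A class $\Pi$ is *harmonically convex* if $\{1/\pi:\pi\in\Pi\}$ is convex. Equivalently, the null odds $\nu=(1-\pi)/\pi$ form a convex set.

Here are some examples.

**Monotone priors.** Monotonicity for any partial order is a linear constraint on $\nu$.

**Lipschitz or concave logits.** The first means $\nu(x)\le e^{K\|x-x'\|}\nu(x')$ for all $x,x'$. The second means that $\nu$ is log-convex. Both properties are preserved by convex combinations.

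**The logistic hull.** Suppose $x\in\mathbb R^p$, including any intercept, and $\|x\|\le T$. Let $\Pi_{\rm hull}$ consist of

$$\pi(x)=\Big\{1+\int e^{-\beta^\top x}\,d\mu(\beta)\Big\}^{-1},\qquad \mu\text{ a probability measure on }\{\|\beta\|\le R\}.$$

Point masses give the logistic class of [9, Corollary 3.2].

Imposing $\delta\le\pi\le1-\delta$ preserves harmonic convexity. We write $\Pi_\uparrow^\delta$ for $\Pi_\uparrow$ with this restriction. Unless stated otherwise, **$\mathfrak F$ is convex, $\Pi$ is harmonically convex, and $\delta\le\pi\le1-\delta$ on $\Pi$**, where $\delta$ may depend on $n$.

Let $\mathbb P_n$ be the empirical measure and $\ell(\theta)=\mathbb P_n\log p_\theta$. The *segment* from $\theta$ to $\theta'$ is given by $1/\pi_t=(1-t)/\pi+t/\pi'$ and $f_t=(1-t)f+tf'$.

**Lemma 2.2.** *Along the segment,*

$$p_{\theta_t}=(1-\lambda_t)p_\theta+\lambda_t p_{\theta'},\qquad \lambda_t(x)=\frac{t\pi(x)}{t\pi(x)+(1-t)\pi'(x)}. \tag{4}$$

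*Consequently,*

$$G(\theta,\theta'):=\frac{d}{dt}\ell(\theta_t)\Big|_{t=0}=\mathbb P_n\Big[\frac{\pi}{\pi'}\Big(\frac{p_{\theta'}}{p_\theta}-1\Big)\Big]. \tag{5}$$

Thus any two fits are joined, within the model, by mixtures whose mixing weight depends on $x$. If $\theta'$ is the truth, the Kullback–Leibler divergence decreases along the segment at every $x$. The population likelihood therefore has no spurious local maximum.

We call $\theta$ *stationary* if $G(\theta,\theta')\le0$ for all $\theta'\in\Theta$. Local maxima, coordinatewise maxima and fixed points of EM are all stationary. The weight $\pi/\pi'$ in (5) oscillates by at most the factor

$$\Lambda:=\sup_{\pi,\pi'\in\Pi}\ \sup_{x,x'}\ \frac{\pi(x)\pi'(x')}{\pi'(x)\pi(x')}\ \le\ \delta^{-2}.$$

## 3 Stationary points of the likelihood

Let $P^*$ be the law of $(X,Y)$, with conditional density $p^*$. Write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and

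$$h_x(\theta)=h\big(p_\theta(\cdot|x),p^*(\cdot|x)\big),\qquad \mathfrak D^2(\theta)=\int h_x^2(\theta)\,dm(x).$$

We measure error in the conditional density because $\pi$ and $f$ need not be separately identifiable [9, Section 2]. The letter $C$ denotes universal constants.

**Condition (E).** There are a set $S\subset\mathcal Y$ with $P^*(Y\notin S)\le n^{-2}$ and a nonincreasing function $H(u)\ge\log\{e/(\delta u)\}$ with the following property. For $u\in[1/n,1]$, each of the classes

$$\{\sqrt{p_\theta}\,1_S:\theta\in\Theta\}\subset L_2(m\otimes dy),\qquad \{\log\pi:\pi\in\Pi\}\subset L_2(m)$$

is covered by $e^{H(u)}$ brackets of size $u$. The number $\epsilon_n\in[n^{-1/2},c_0]$, where $c_0$ is a small universal constant, satisfies

$$\int_{\epsilon_n^2}^{\epsilon_n}\sqrt{H(u)}\,du\le\sqrt n\,\epsilon_n^2 .$$

This is the usual entropy equation for the rate of a global MLE [25, 27]. "With high probability" will mean with probability at least $1-Ce^{-n\epsilon_n^2}-1/n$.

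### 3.1 A risk bound for all stationary points

**Theorem 3.1.** *Let $p^*$ be arbitrary and let (E) hold. With high probability, every stationary point $\hat\theta$ satisfies*

$$\mathfrak D^2(\hat\theta)\le\Lambda\Big\{6\inf_{\theta\in\Theta}\mathfrak D^2(\theta)+C\epsilon_n^2\Big\}.$$

**Remark 3.1.** Sparsity does not by itself make $\Lambda$ large. The constraint $\sup\pi\le\Lambda_0\inf\pi$ is harmonically convex and gives $\Lambda\le\Lambda_0^2$, however small the signal proportion. For steep priors, on the other hand, $\Lambda$ can be very large. The next result deals with this in the monotone case.

### 3.2 Nondecreasing priors without overlap

Let $\tau(\theta)=\tfrac12\|f-f_0\|_1\int\pi\,dm$. This is the total variation distance between the fit and the pure null.

**Theorem 3.2.** *Suppose (1) holds with a real covariate, an arbitrary nondecreasing $\pi^*$ with values in $[0,1]$, and $\chi^2:=\int(f^*-f_0)^2/f_0<\infty$. Let $\Pi=\Pi_\uparrow^{1/n}$, let $\mathfrak F$ contain some $f^\circ$ with $\|f^\circ-f^*\|_1\le2/n$, and let (E) hold. With high probability, every stationary point satisfies*

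$$\tau(\hat\theta)\,\mathfrak D^2(\hat\theta)\le C(1+\chi)\,\epsilon_n^2 .$$

Here $\pi^*$ may vanish on an interval. For a fixed truth other than the pure null, the theorem is a dichotomy. Either $\mathfrak D(\hat\theta)\ge\tau(\theta^*)/2$, and then $\tau(\hat\theta)=O(\epsilon_n^2)$. Or $\tau(\hat\theta)\ge\tau(\theta^*)/2$, and then $\mathfrak D^2(\hat\theta)=O(\epsilon_n^2)$.

### 3.3 The logistic link

Harmonic convexity cannot simply be dropped.

**Proposition 3.3.** *In Example 1.2, take two covariates and an intercept, $\pi^*(x)=\sigma(x_2)$ and $f^*=\phi(\cdot-1)$. There are a covariate law $m$, with a smooth positive density on $[-2,2]^2$, and a constant $c>0$ such that the following holds with probability tending to one. The likelihood has a local maximum $\hat\theta$ that is a fixed point of EM and satisfies*

$$\mathfrak D^2(\hat\theta)\ge c,\qquad \int\hat\pi\,dm\ge1.9\int\pi^*dm .$$

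This model is identifiable by [9, Lemma 2.3]. The bad maximum comes from the "near non-identifiability" described heuristically in [9, Appendix E.6].

## 4 EM algorithm

Start from any $\theta^{(0)}\in\Theta$ and repeat the following steps. We assume that the maxima are attained, as they are in our examples.

**E-step.** Set $w^{(k)}=\pi^{(k)}f^{(k)}/p_{\theta^{(k)}}$ at each observation.

**M-step for $f$.** Let $f^{(k+1)}$ maximize $\mathbb P_n[w^{(k)}\log f]$ over $\mathfrak F$.

**M-step for $\pi$.** Let $\pi^{(k+1)}$ maximize over $\Pi$ one of

$$\text{(A)}\ \ \mathbb P_n\big[w^{(k)}\log\pi+(1-w^{(k)})\log(1-\pi)\big],\qquad \text{(B)}\ \ \mathbb P_n\big[(1-w^{(k)})\log(1/\pi-1)-\pi^{(k)}/\pi\big].$$

Version (A) is the algorithm of [9]. We use it when $\Pi$ is also convex in the ordinary sense. For $\Pi_\uparrow^\delta$ it is isotonic regression of the $w_i^{(k)}$ followed by clipping. Version (B) replaces $-\log s_\theta$ by its tangent line, a standard minorization [14]. It is a concave program in $1/\pi$ for every harmonically convex class.

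### 4.1 Global convergence

Define the class of weights

$$\mathcal B=\Big\{\min\{1,(c\pi/\pi'-t)_+\}:\ \pi,\pi'\in\Pi,\ c\in[\delta,1/\delta],\ t\in[0,1]\Big\}.$$

It contains the constant 1. For a reference point $\theta^\circ\in\Theta$, put

$$\Delta(\theta^\circ)=\sup_{b\in\mathcal B,\ \theta\in\Theta}\mathbb P_n\big[b\log(p_\theta/p_{\theta^\circ})\big]\ \ge0 .$$

Let $L\ge1$ be such that, for each $i$ and $z$, the complete-data densities $q_\theta(z,Y_i|X_i)/s_\theta(X_i)$ for $\theta\in\{\theta^\circ,\theta^{(1)},\theta^{(2)},\dots\}$ are positive and within a factor $e^L$ of each other. In our examples $L=O(\log n)$.

The first result is deterministic.

**Theorem 4.1.** *For any data, any $\theta^\circ\in\Theta$, any start and either version of the algorithm,*

$$\ell(\theta^\circ)-\ell(\theta^{(k)})\le\Lambda\,\Delta(\theta^\circ)+\frac{128L^2}{\delta^4k}\qquad\text{for all }k\ge1 .$$

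When $\theta^\circ$ is the truth, $\Delta(\theta^\circ)$ is at the noise level. So EM does produce an approximate MLE, up to a statistically negligible slack.

**Theorem 4.2.** *Let (E) hold, and suppose $p_{\theta^\circ}\ge e^{-\eta}p^*$ for some $\theta^\circ\in\Theta$ and $\eta\ge0$. (If the model is correct, take $\eta=0$.) With high probability, simultaneously for all starts and all $k\ge1$,*

$$\mathfrak D^2(\theta^{(k)})\le C\Lambda(\epsilon_n^2+\eta)+\frac{256L^2}{\delta^4k}.$$

**Remark 4.1.** We do not claim that EM finds the exact global maximizer. The theorem says that it does not need to.

### 4.2 Examples

Whenever $\mathfrak F=\mathfrak F_{\rm Gauss}$ below, the true mixing distribution is supported on some $[-M,M]$. The estimator does not use $M$.

**Corollary 4.3.** *Suppose (1) holds with $\pi^*\in\Pi$. With probability $1-O(1/n)$, for all starts and all $k\ge1$,*

$$\mathfrak D^2(\theta^{(k)})\le C'\{r_n+(\log n)^2/k\}$$

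*in each of the following cases. The constant $C'$ depends only on the fixed quantities $\delta,M,B,R,T,p$.*

| $\Pi$ | $\mathfrak F$ | Version | $r_n$ |
|---|---|---|---|
| $\Pi_\uparrow^\delta$ | $\mathfrak F_{\rm Gauss}$ | (A) or (B) | $n^{-2/3}$ |
| $\Pi_\uparrow^\delta$ | $\{f\in\mathfrak F_\downarrow:1/n\le f\le B\}$, with $f^*\in\mathfrak F_\downarrow$ and $f^*\le B$ | (A) or (B) | $n^{-2/3}$ |
| $\Pi_{\rm hull}$ | $\mathfrak F_{\rm Gauss}$ | (B) | $(\log n)^{p+1}/n$ |

The rate $n^{-2/3}$ is minimax already for a bounded monotone density [3]. The last row covers logistic truths with $\|\beta^*\|\le R$, including that of Proposition 3.3. Its price, compared with the global logistic NPMLE, is a power of $\log n$ that grows with $p$.

Without overlap we need a start that beats the pure null. The covariate-free two-groups fit is one natural choice.

**Corollary 4.4.** *Fix a truth as in Theorem 3.2 and a number $g>0$. Let $\Pi=\Pi_\uparrow^{1/n}$. Let $\mathfrak F$ be $\mathfrak F_{\rm Gauss}$, or $\{f\in\mathfrak F_\downarrow:f\ge1/n\}$ with $f^*\in\mathfrak F_\downarrow$. Run version (A) from any start with $\ell(\theta^{(0)})\ge\mathbb P_n\log f_0+g$. Stop at the first $k\ge1$ with $\ell(\theta^{(k+1)})-\ell(\theta^{(k)})\le n^{-A}$, where $A$ is a universal constant. With probability $1-O(1/n)$, the algorithm stops after polynomially many steps, and*

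$$\mathfrak D^2(\theta^{(k)})=O(n^{-2/3}\log n).$$

## 5 Multiple testing with local FDR

The local false discovery rate (lFDR) depends on the scale of $\pi^*$, which need not be identifiable. Following Storey [23], we work with an identifiable upper bound. Fix a set $A_0\subset S$ of positive null probability $F_0(A_0)$, for instance the $p$-values above $1/2$, and put

$$N_\theta(x)=\frac1{F_0(A_0)}\int_{A_0}p_\theta(y|x)\,dy,\qquad \mathfrak l_\theta=\min\{1,N_\theta f_0/p_\theta\}.$$

Under (1), $N_{\theta^*}\ge1-\pi^*$. Hence $\mathfrak l^*:=\mathfrak l_{\theta^*}$ is at least the true lFDR, with equality if $f^*$ vanishes on $A_0$. The usual rule [24] rejects the largest number of hypotheses whose average $\mathfrak l_\theta$ is at most $\alpha$.

**Corollary 5.1.** *Suppose (1) and (E) hold. With high probability, for every $\theta\in\Theta$,*

$$\mathbb P_n|\mathfrak l_\theta-\mathfrak l^*|\le\omega:=C\{\mathfrak D(\theta)+\epsilon_n\}/F_0(A_0).$$

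*On this event, suppose the rule based on a fitted $\theta$ makes $J\ge1$ rejections. Then its expected false discovery proportion given the data is at most $\alpha+n\omega/J$. If the rule based on $\mathfrak l^*$ makes $J^*$ rejections at a level $\alpha'\le\alpha-n\omega/J^*$, then $J\ge J^*$.*

Theorem 4.2 therefore gives validity and power guarantees for the rule that is actually computed.

## 6 Covariate-dependent signals

The proofs of Lemma 2.2 and Theorems 3.1, 4.1 and 4.2, with version (B), use only the following structure. The set $\Theta$ is convex. The function $q_\theta(z,y|x)$ is nonnegative and affine in $\theta$, with $z$ in a finite set. Finally, (3) holds with $1\le s_\theta\le1/\delta$ and $p_\theta>0$. In this generality $\pi$ stands for $1/s_\theta$, and version (B) maximizes the function $M_k$ of Section A.6.

For example, let $\|x\|\le T$, let $\mu$ range over the probability measures on $\{(\beta,\gamma):\|\beta\|,\|\gamma\|\le R\}$, and put

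$$p_\mu(y|x)=\frac{\int e^{\beta^\top x}\phi(y-\gamma^\top x)\,d\mu(\beta,\gamma)}{\int e^{\beta^\top x}\,d\mu(\beta,\gamma)} .$$

This is a softmax-gated mixture with any number of linear experts. It allows both the null and the signal distribution to be unknown and to vary with $x$. We take $q_\mu$ and $s_\mu$ to be $e^{RT}$ times the numerator and the denominator, with a single value of $z$. Each iteration is then the concave program $\max_\mu\mathbb P_n[\log q_\mu-s_\mu/s_{\mu^{(k)}}]$.

**Corollary 6.1.** *If $p^*$ belongs to this model, then with probability $1-O(1/n)$, for all starts and all $k\ge1$,*

$$\mathfrak D^2(\mu^{(k)})\le C'\{(\log n)^{2p+1}/n+(\log n)/k\},$$

*where $C'$ depends only on $R,T,p$.*

This result concerns optimization over the mixing measure. It says nothing about EM with a fixed finite number of moving experts.

## Appendix A Proofs of the main results

We work on the event that all $Y_i$ lie in $S$, which has probability at least $1-1/n$. Suprema are understood in outer probability. Since $H$ is nonincreasing and $\epsilon_n\le1/2$, Condition (E) gives $H(\epsilon_n)\le4n\epsilon_n^2$.

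### A.1 Proof of Lemma 2.2

Both $q_\theta$ and $s_\theta$ are affine along the segment, so

$$p_{\theta_t}=\frac{(1-t)s_\theta p_\theta+ts_{\theta'}p_{\theta'}}{(1-t)s_\theta+ts_{\theta'}} .$$

This is (4). The derivative of $\lambda_t$ at $t=0$ is $\pi/\pi'$, which gives (5). ∎

### A.2 Two uniform inequalities

We use Theorem 1 of Wong and Shen [27], which states the following. There are universal $c_1,\dots,c_4>0$ such that, if a class of densities has Hellinger bracketing entropy $\tilde H$ and

$$\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}\sqrt{\tilde H(u/c_3)}\,du\le c_4\sqrt n\,\epsilon^2,$$

then with probability at least $1-4e^{-c_2n\epsilon^2}$, every member at Hellinger distance at least $\epsilon$ from the true density has likelihood ratio at most $e^{-c_1n\epsilon^2}$.

**Lemma A.1.** *Let $\mathcal U$ be a class of functions $U\ge1/2$ with $P^*U^2\le2$. Suppose that, for $u\in[1/n,1]$, it is covered by $e^{CH(u)}$ brackets of $L_2(P^*)$-size $Cu$. Then, with high probability,*

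$$\mathbb P_n\log U^2\le\log P^*U^2+C\epsilon_n^2\qquad\text{for all }U\in\mathcal U .$$

*Proof.* Let $\epsilon=K\epsilon_n$ for a large constant $K$. We may take $c_0$ so small that $\epsilon\le1/2$. Add a point $\dagger$ to the sample space. To each $U$ attach the law with mass $\epsilon^2$ at $\dagger$ and density $(1-\epsilon^2)U^2/P^*U^2$ with respect to $P^*$ elsewhere. Each such law is at Hellinger distance at least $\epsilon$ from $P^*$.

A bracket $[\underline U,\overline U]$ of size $u$ with $\underline U\ge1/2$ gives the bracket $[\underline U/\|\overline U\|,\ \overline U/\|\underline U\|]$ for $U/\|U\|$, of size at most $4u$. So for large $K$ the entropy integral above is at most

$$C\int_{\epsilon_n^2}^{\epsilon_n}\sqrt H+CK\epsilon_n\sqrt{H(\epsilon_n)}\le CK\sqrt n\,\epsilon_n^2\le c_4\sqrt n\,\epsilon^2 .$$

With high probability, all the likelihood ratios are therefore at most one. Take logarithms and use $-\log(1-\epsilon^2)\le2\epsilon^2$. ∎

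**Lemma A.2.** *Under (E), with high probability, for all $\theta,\theta'\in\Theta$ and $b\in\mathcal B$,*

$$\mathbb P_n\Big[b\log\frac{p_\theta}{p^*}\Big]\le-\frac12\int b\,h_x^2(\theta)\,dm+C\epsilon_n^2, \tag{A.1}$$

$$\mathbb P_n\Big[b\Big(\frac{p_{\theta'}}{p_\theta}-1\Big)\Big]\ge\frac12\int b\,h_x^2(\theta)\,dm-3\int b\,h_x^2(\theta')\,dm-C\epsilon_n^2. \tag{A.2}$$

*No convexity is required.*

*Proof.* Put $r=\sqrt{p_\theta/p^*}$ and $r'=\sqrt{p_{\theta'}/p^*}$. Given $X=x$,

$$\mathbb E r=1-h_x^2(\theta)/2,\qquad \mathbb E r^2\le1,\qquad \mathbb E(r-1)^2\le h_x^2(\theta).$$

By (E), the functions $r1_S$ have $e^{H(u)}$ brackets of $L_2(P^*)$-size $u$. The map $(v,t)\mapsto\min\{1,(e^v-t)_+\}$ is monotone and 2-Lipschitz in each argument for $t\in[0,1]$. Brackets for $\log\pi$ and $\log\pi'$, with grids for $\log c$ and $t$, therefore give $e^{CH(u)}$ brackets of size $Cu$ for $\mathcal B$.

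*Proof of (A.1).* Take $U=1-b/2+(b/2)r1_S$. If $(b_0,r_0)$ lies in the same pair of brackets as $(b,r)$, then

$$|U-U_0|\le|r-r_0|1_S+|b-b_0|(r_0+1).$$

Since $\mathbb E[r_0^2|X]\le1$, Lemma A.1 applies. Expanding the square gives

$$\mathbb E[U^2|X=x]\le1-\tfrac b2\big(1-\tfrac b2\big)h_x^2(\theta)\le1-\tfrac b4h_x^2(\theta).$$

On $S$, concavity of the logarithm gives $\log U^2\ge(b/2)\log(p_\theta/p^*)$. This proves (A.1).

*Proof of (A.2).* Let $\varphi(r)=4/(1+r^2)-2$ and $\psi(r')=(2-r')_+^2-1$. By Cauchy–Schwarz,

$$4\le\{r'+(2-r')_+\}^2\le\{r'^2/r^2+(2-r')_+^2\}(r^2+1).$$

Rearranging,

$$p_{\theta'}/p_\theta-1\ge\varphi(r)-\psi(r'). \tag{A.3}$$

Given $X=x$,

$$\mathbb E\varphi(r)=\int\frac{(p^*-p_\theta)^2}{p^*+p_\theta}\,dy\ge h_x^2(\theta),\qquad \mathbb E\psi(r')\le\mathbb E(3-4r'+r'^2)\le2h_x^2(\theta').$$

The functions $\varphi$ and $\psi$ vanish at 1 and are 3-Lipschitz and 4-Lipschitz respectively. So $V=b\{\psi(r')-\varphi(r)\}$ satisfies $|V|\le5$ and

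$$P^*V^2\le\int b\{18h_x^2(\theta)+32h_x^2(\theta')\}\,dm .$$

Apply Lemma A.1 to $U=\exp(V1_S/72)$, which is a Lipschitz function of $(b,r1_S,r'1_S)$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get

$$\mathbb P_nV\le P^*V+P^*V^2/36+5n^{-2}+C\epsilon_n^2 .$$

Substituting the bounds above and using (A.3) gives (A.2). ∎

### A.3 Proof of Theorem 3.1

Fix $\theta'\in\Theta$. Let $a=\hat\pi/\pi'$ and $b=a/\sup a$. Then $b\in\mathcal B$ and $1/\Lambda\le b\le1$. By (5) and stationarity, the left side of (A.2) at $\theta=\hat\theta$ is nonpositive. Hence

$$\mathfrak D^2(\hat\theta)/(2\Lambda)\le3\mathfrak D^2(\theta')+C\epsilon_n^2 .$$

Take the infimum over $\theta'$. ∎

### A.4 Proof of Theorem 3.2

We use only that, for all $\pi'\in\Pi$,

$$G\big(\hat\theta,(\pi',f^\circ)\big)\le1/n,\qquad \mathbb P_n\big[p_{(\pi',\hat f)}/p_{\hat\theta}-1\big]\le1/n. \tag{A.4}$$

At a stationary point both hold with 0 on the right. For the second, apply (5) to $(\hat\pi+t(\pi'-\hat\pi),\hat f)$, divide by $t$ and let $t\downarrow0$.

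Write $[\,\cdot\,]$ for clipping to $[1/n,1-1/n]$. Since $h^2\le\|\cdot\|_1$, clipping the prior, or exchanging $f^*$ and $f^\circ$, moves a conditional density by at most $\sqrt{2/n}$ in $h$. Put

$$d=\tfrac12\|\hat f-f_0\|_1,\qquad \bar\pi=\int\hat\pi\,dm,\qquad K=\max\{1,16\chi/d\}.$$

If $d=0$ or $K>n$, then $\tau(\hat\theta)\le16\chi/n$ and the claim follows from $\mathfrak D^2\le2$. So assume $K\le n$.

*Step 1: the fit is accurate wherever it finds signals.* Let $\pi'=\max\{[\pi^*],\hat\pi/K\}\in\Pi$ and $\theta'=(\pi',f^\circ)$. We claim that

$$h_x(\theta')\le\tfrac2{15}h_x(\hat\theta)+C/\sqrt n. \tag{A.5}$$

This is clear where $\pi'=[\pi^*]$. Elsewhere, $\pi^*(x)<\pi'(x)=\hat\pi(x)/K$. Because $h(tf^*+(1-t)f_0,f_0)\le t\chi$, both $p^*(\cdot|x)$ and $p_{(\pi',f^*)}(\cdot|x)$ are then within $\hat\pi(x)d/16$ of $f_0$. On the other hand, $h$ dominates total variation, so $p_{\hat\theta}(\cdot|x)$ is at distance at least $\hat\pi(x)d$ from $f_0$. Hence

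$$h_x(\pi',f^*)\le\hat\pi(x)d/8,\qquad h_x(\hat\theta)\ge15\hat\pi(x)d/16,$$

which proves (A.5).

The weight $b=\hat\pi/(K\pi')$ belongs to $\mathcal B$ and satisfies $b\ge\hat\pi/K$. By (A.5), $3h_x^2(\theta')\le h_x^2(\hat\theta)/4+C/n$. So (A.2) and the first inequality in (A.4) give

$$\int\hat\pi\,h_x^2(\hat\theta)\,dm\le CK\epsilon_n^2. \tag{A.6}$$

*Step 2: extension to all $x$.* Let $I=\{\hat\pi\ge\bar\pi/2\}$, so that $\int_I\hat\pi\,dm\ge\bar\pi/2$. Put $\kappa=2CK\epsilon_n^2/\bar\pi$, with $C$ as in (A.6). Then $\int_Ih_x^2(\hat\theta)\,dm\le\kappa$, and some $x_0\in I$ has $h_{x_0}^2(\hat\theta)\le\kappa$. By monotonicity, $I$ contains every $x\ge x_0$.

For $x<x_0$ let $t(x)=\pi^*(x)/\pi^*(x_0)\in[0,1]$, with $0/0=0$. Define the nondecreasing function

$$\tilde\pi(x)=t(x)\hat\pi(x_0)\ \text{ for }x<x_0,\qquad \tilde\pi(x)=\hat\pi(x)\ \text{ for }x\ge x_0 .$$

For $x<x_0$,

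$$p^*(\cdot|x)=t(x)p^*(\cdot|x_0)+\{1-t(x)\}f_0,\qquad p_{(\tilde\pi,\hat f)}(\cdot|x)=t(x)p_{\hat\theta}(\cdot|x_0)+\{1-t(x)\}f_0 .$$

Joint convexity of $h^2$ gives $h_x^2(\tilde\pi,\hat f)\le\kappa$ there. Thus $\mathfrak D^2([\tilde\pi],\hat f)\le4\kappa+4/n$.

Now use the second inequality in (A.4) with $\pi'=[\tilde\pi]$, and (A.2) with $b=1$. We get

$$\mathfrak D^2(\hat\theta)\le C K\epsilon_n^2/\bar\pi\le C(1+\chi)\epsilon_n^2/(d\bar\pi).$$

Since $d\bar\pi=\tau(\hat\theta)$, the proof is complete. ∎

### A.5 Proof of Proposition 3.3

Write $\pi_\beta=\sigma(\beta_0+\beta_1x_1+\beta_2x_2)$, $\beta^*=(0,0,1)$ and $\beta^\dagger=(0,1,0)$. Let $m_0$ be the law of $(t,\ t-\log(2+e^t))$ for $t$ uniform on $[0,1]$. On this curve $\sigma(x_2)=\sigma(x_1)/2$. So $\theta^\dagger=(\pi_{\beta^\dagger},(f^*+f_0)/2)$ reproduces $p^*$ there.

Suppose $\gamma\pi_\beta=\pi^*$ on the curve. Then $\gamma>0$, and with $v=e^t$,

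$$e^{-\beta_0}v^{1-\beta_1-\beta_2}(2+v)^{\beta_2}=2\gamma+(2\gamma-1)v .$$

By analyticity this holds for all $v>0$. Letting $v\downarrow0$ gives $\beta_1+\beta_2=1$. Then $(2+v)^{\beta_2}$ is affine, so $\beta_2\in\{0,1\}$. Comparing coefficients gives $\beta\in\{\beta^\dagger,\beta^*\}$.

Let $d=\int_{1/2}^\infty(f^*-f_0)>0$. Comparing the conditional probabilities of $\{Y>1/2\}$ gives, for every $f$,

$$\mathfrak D^2(\pi_\beta,f)\ge\rho_m(\beta):=\min_{|\gamma|\le1}\int(\gamma\pi_\beta-d\pi^*)^2\,dm .$$

Choose a closed ball $\mathcal K$ about $\beta^\dagger$ that excludes $\beta^*$ and on which $\int\pi_\beta\,dm_0>1.95\int\pi^*dm_0$. By the previous paragraph, $\kappa:=\min_{\partial\mathcal K}\rho_{m_0}>0$.

Take $m$ with a smooth positive density on the square and weakly close to $m_0$. All integrands involved are continuous on compact sets. We can therefore arrange that

- $\min_{\partial\mathcal K}\rho_m>\kappa/2$;
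- $P^*\log(p^*/p_{\theta^\dagger})<\kappa/8$;
- $\int\pi_\beta\,dm\ge1.9\int\pi^*dm$ for all $\beta\in\mathcal K$.

Also $c:=\min_{\mathcal K}\rho_m>0$. Indeed, a zero would have to be at $\beta^\dagger$, and $\sigma(x_1)$ is not proportional to $\sigma(x_2)$ on the square.

The class $\{\pi_\beta:\beta\in\mathcal K\}\times\mathfrak F_{\rm Gauss}$ satisfies (E) with $\epsilon_n^2=O(\log^2n/n)$; see Section A.7. By (A.1) with $b=1$, $\ell(\pi_\beta,f)-\ell(\theta^*)\le-\kappa/4+o_P(1)$ uniformly over $\beta\in\partial\mathcal K$ and $f$. By the law of large numbers, $\ell(\theta^\dagger)-\ell(\theta^*)\ge-\kappa/8-o_P(1)$.

The maximum over this class is attained, because mixing distributions may be restricted to the convex hull of the data. With probability tending to one it is thus attained with $\beta$ in the interior of $\mathcal K$. This is the required local maximum.

Finally, the M-step objectives are concave in $\beta$ and in $f$, and their derivatives at the current point agree with those of $\ell$. So this point solves its own M-step. ∎

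### A.6 Proof of Theorems 4.1 and 4.2

The subscript $k$ refers to $\theta^{(k)}$ and the superscript $\circ$ to $\theta^\circ$. We suppress $(x,y)$. Write $w_k(z)=q_k(z)/q_k$ for the posterior of the label and $p_k(z)=\pi_kq_k(z)$ for the complete-data density. Up to constants, versions (A) and (B) maximize over $\Theta$, respectively,

$$Q_k(\theta)=\mathbb P_n\Big[\sum_zw_k(z)\log q_\theta(z)-\log s_\theta\Big],\qquad M_k(\theta)=\mathbb P_n\Big[\sum_zw_k(z)\log q_\theta(z)-\pi_ks_\theta\Big].$$

Put $a_k=\pi_k/\pi^\circ\in[\delta,1/\delta]$ and $d_k=\mathbb P_n|\pi_{k+1}-\pi_k|$.

*Step 1: the prior moves slowly.* We claim that

$$\ell_{k+1}-\ell_k\ge\tfrac12\mathbb P_n(\pi_{k+1}-\pi_k)^2\ge d_k^2/2. \tag{A.7}$$

By Jensen's inequality, $\ell_{k+1}-\ell_k\ge Q_k(\theta^{(k+1)})-Q_k(\theta^{(k)})$.

In version (A), the function $w\log\pi+(1-w)\log(1-\pi)$ has second derivative at most $-1$ in $\pi$, and $\pi_{k+1}$ maximizes its average over a convex set. This gives (A.7).

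In version (B), put $\varrho=\pi_k/\pi_{k+1}$. The increase in $Q_k$ equals the increase in $M_k$, which is nonnegative, plus $\mathbb P_n[\varrho-1-\log\varrho]$. Moreover,

$$\varrho-1-\log\varrho\ge\frac{(\varrho-1)^2}{2\max(\varrho,1)^2}\ge\tfrac12(\pi_{k+1}-\pi_k)^2 .$$

*Step 2: a one-step inequality.* The derivative of the M-step objective at $\theta^{(k+1)}$, along the segment to $\theta^\circ$, is nonpositive. In version (A) this says

$$\mathbb P_n\Big[\sum_zw_k(z)\frac{q^\circ(z)}{q_{k+1}(z)}-a_{k+1}\Big]\le0 .$$

In version (B) the right side is instead $\mathbb P_n[(\pi_k-\pi_{k+1})(s^\circ-s_{k+1})]$, which is at most $d_k/\delta$. Direct substitution gives

$$\sum_zw_k(z)\frac{q^\circ(z)}{q_{k+1}(z)}=a_{k+1}\,\frac{p^\circ}{p_k}\sum_zw^\circ(z)\frac{p_k(z)}{p_{k+1}(z)} .$$

Define $D_k=\sum_zw^\circ(z)\log\{p_k(z)/p_1(z)\}$, so that $|D_k|\le L$ at the data. Using $t-1\ge\log t$ and then Jensen's inequality, we obtain in both versions

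$$\mathbb P_n\big[a_{k+1}\log(p^\circ/p_k)\big]\le\mathbb P_n\big[a_{k+1}(D_{k+1}-D_k)\big]+d_k/\delta. \tag{A.8}$$

*Step 3: removing the weights.* Let $\underline a$ and $\overline a$ be the infimum and supremum of $a_{k+1}$. Then $b=(a_{k+1}-\underline a)/\overline a$ belongs to $\mathcal B$. Put

$$E_k=\ell(\theta^\circ)-\ell_k-\Lambda\Delta(\theta^\circ),$$

which is nonincreasing in $k$. The left side of (A.8) equals

$$\underline a\{\ell(\theta^\circ)-\ell_k\}-\overline a\,\mathbb P_n[b\log(p_k/p^\circ)].$$

Since $\overline a\le\Lambda\underline a$, this is at least $\underline aE_k$. It is thus at least $\delta E_k$ whenever $E_k>0$.

*Step 4: summation.* Suppose $E_{2K}>0$, and sum (A.8) over $K\le k<2K$. Summation by parts gives

$$\sum_{k=K}^{2K-1}a_{k+1}(D_{k+1}-D_k)=a_{2K}D_{2K}-a_KD_K-\sum_{k=K}^{2K-1}(a_{k+1}-a_k)D_k .$$

Therefore

$$\delta KE_{2K}\le\frac{2L}\delta+\frac{L+1}{\delta}\sum_{k=K}^{2K-1}d_k .$$

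By (A.7) and Cauchy–Schwarz, the last sum is at most $\sqrt{2K(E_K-E_{2K})}\le\sqrt{2KE_K}$. With $\Gamma=2L/\delta^2\ge2$, we obtain

$$KE_{2K}\le\Gamma\big(1+\sqrt{2KE_K}\big).$$

If $KE_K\le16\Gamma^2$, it follows that $2KE_{2K}\le2\Gamma+2\sqrt{32}\,\Gamma^2\le16\Gamma^2$. The same conclusion is trivial if $E_{2K}\le0$. Since $E_1\le L$, induction gives $KE_K\le16\Gamma^2$ for all powers of two. By monotonicity, $E_k\le32\Gamma^2/k$ for every $k\ge1$. This is Theorem 4.1.

For Theorem 4.2, (A.1) and $p^\circ\ge e^{-\eta}p^*$ give $\Delta(\theta^\circ)\le C\epsilon_n^2+\eta$. With $b=1$ they also give

$$\tfrac12\mathfrak D^2(\theta^{(k)})\le C\epsilon_n^2+\eta+\ell(\theta^\circ)-\ell_k .$$

Now apply Theorem 4.1. ∎

### A.7 Proof of Corollaries 4.3 and 6.1

The functions $\sqrt\pi$, $\sqrt{1-\pi}$ and $\log\pi$ are monotone and 1-Lipschitz in $\operatorname{logit}\pi$. Also, $\sqrt{p_\theta}$ is the Euclidean norm of $(\sqrt{1-\pi}\sqrt{f_0},\sqrt\pi\sqrt f)$. To verify (E) in model (1), it therefore suffices to bracket $\{\operatorname{logit}\pi\}$ and $\{\sqrt f1_S\}$. If $H(u)=D/u$ we may take $\epsilon_n^2\asymp(D/n)^{2/3}$, and if $H(u)=D$ we may take $\epsilon_n^2=D/n$.

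*Monotone functions.* Those with range of length $V$ have $L_2$ bracketing entropy at most $CV/u$ under any probability measure [26, Theorem 2.7.5]. This handles $\Pi_\uparrow^\delta$ and bounded monotone densities. The corresponding M-steps are order-restricted problems [21]. In the second row of the table take $f^\circ=(1-1/n)f^*+1/n$. Then $\eta\le2/n$ and $L=O(\log n)$.

*Gaussian mixtures.* Take $S=[-T_n,T_n]$ with $T_n=M+2\sqrt{\log n}$. By [29, Lemma 2], the sup-norm $\zeta$-entropy of $\mathfrak F_{\rm Gauss}$ on $S$ is at most $C|\log\zeta|^2\max\{1,T_n/\sqrt{|\log\zeta|}\}$. The choice $\zeta=n^{-2}/(4T_n)$ gives $e^{O(\log^2n)}$ brackets of size $1/n$ for $\sqrt f1_S$.

Every M-step solution has its mixing distribution in the convex hull of the data, because moving mass into the hull raises every $f(Y_i)$; see also [18]. So $f^*(Y_i)$ and $f^{(k)}(Y_i)$ lie in $[\phi(2T_n),\phi(0)]$ for $k\ge1$, and $L=O(\log n)$.

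*The logistic hull.* Here $\delta=1/(1+e^{RT})$. By Taylor's theorem, each null odds function is within $n^{-10}$ of a polynomial in $x$ of degree $O(\log n)$. These polynomials form a bounded subset of a space of dimension $O(\log^pn)$. A volume argument bounds the sup-norm entropy at resolution $n^{-5}$ by $O(\log^{p+1}n)$.

*Mixtures of experts.* Take $S$ as above with $M=RT$, and $\delta=e^{-2RT}$. We have

$$q_\mu=e^{RT}\phi(y)\int\exp\{\beta^\top x+y\gamma^\top x-(\gamma^\top x)^2/2\}\,d\mu .$$

On $S$ the exponent is $O(\sqrt{\log n})$, so $L=O(\sqrt{\log n})$. Truncating the exponential series at degree $O(\log n)$ costs at most $n^{-10}$. The truncated integral is linear in $O(\log^{2p}n)$ moments of $\mu$. The same holds for $s_\mu\ge1$. The volume argument gives $H=O(\log^{2p+1}n)$.

Theorem 4.2 now yields both corollaries. ∎

### A.8 Proof of Corollary 4.4

*Entropy.* The logits of $\Pi_\uparrow^{1/n}$ have range $O(\log n)$. For monotone densities take $S=[n^{-4}/(1+\chi^2),1]$, which satisfies the requirement in (E) by Cauchy–Schwarz, and take $f^\circ=(1-1/n)f^*+1/n$. Split $S$ into $J=O(\log n)$ dyadic intervals. Since $f(y)\le1/y$, brackets of size $u/\sqrt J$ for $\sqrt f$ on one interval cost entropy $C\sqrt J/u$. For both choices of $\mathfrak F$, then, (E) holds with $H(u)=O(\log^{3/2}n)/u+O(\log^2n)$ and $\epsilon_n^2=O(n^{-2/3}\log n)$.

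*Approximate stationarity.* For large $n$, $k\ge1$ and $\theta'=(\pi',f^\circ)$, the ratios $q_{\theta'}(z)/q_k(z)$ at the data are at most $B_n:=n^9$. The same is true of $\pi'/\pi_k$ and $(1-\pi')/(1-\pi_k)$. Also $L=O(\log n)$, so the algorithm stops within $1+Ln^A$ steps.

Evaluate $Q_k$ at the point $t\le1/2$ of the segment from $\theta^{(k)}$ to $\theta'$. Using $v-v^2\le\log(1+v)\le v$ for $v\ge-1/2$, we get

$$\ell_{k+1}-\ell_k\ge tG(\theta^{(k)},\theta')-t^2B_n^2 .$$

Moving linearly from $\pi_k$ to $\pi'$ with $f^{(k)}$ fixed gives the same bound, with $\mathbb P_n[p_{(\pi',f^{(k)})}/p_k-1]$ in place of $G$. Choose $t=1/(2nB_n^2)$ and $A=21$. Then the stopped iterate satisfies (A.4), and hence the conclusion of Theorem 3.2.

*Distance from the null.* Cover $\{\sqrt{p_\theta}1_S\}$ by at most $e^{4n\epsilon_n^2}$ brackets $[\underline\rho,\overline\rho]$ of size $\epsilon_n$. If $\theta$ belongs to a bracket, then Cauchy–Schwarz and $\int p^{*2}/f_0\le1+\chi^2$ give

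$$P^*(\overline\rho/\sqrt{f_0})\le1+(1+\chi)\big\{\sqrt{2\tau(\theta)}+\epsilon_n\big\}.$$

Apply Markov's inequality to the product of $\overline\rho/\sqrt{f_0}$ over the sample, and take a union bound over brackets. With high probability, for all $\theta$,

$$\ell(\theta)-\mathbb P_n\log f_0\le2(1+\chi)\big\{\sqrt{2\tau(\theta)}+\epsilon_n\big\}+10\epsilon_n^2 .$$

Along the iterates the left side is at least $g$. For large $n$, therefore, $\tau(\theta^{(k)})\ge g^2/\{32(1+\chi)^2\}$. Theorem 3.2 completes the proof. ∎

### A.9 Proof of Corollary 5.1

Since $\mathfrak l_\theta p_\theta=\min\{p_\theta,N_\theta f_0\}$ and $0\le\mathfrak l_\theta\le1$,

$$p^*|\mathfrak l_\theta-\mathfrak l^*|\le2|p_\theta-p^*|+f_0|N_\theta-N_{\theta^*}| .$$

Use brackets of size $\epsilon_n$ as in Section A.8, with $\underline\rho\ge0$. To each attach $W=\max\{|\underline\rho^2-p^*|,|\overline\rho^2-p^*|\}1_S$. For $\theta$ in the bracket, $W\ge|p_\theta-p^*|1_S$ and $\iint W\,dy\,dm\le2\mathfrak D(\theta)+3\epsilon_n$. On $S$, the difference $|\mathfrak l_\theta-\mathfrak l^*|$ is at most

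$$\min\Big\{1,\ \frac{2W+f_0\int_{A_0}W\,dy/F_0(A_0)}{p^*}\Big\}.$$

This function takes values in $[0,1]$ and has mean at most $3\iint W\,dy\,dm/F_0(A_0)$. Hoeffding's inequality [13] with deviation $2\epsilon_n$, and a union bound over brackets, prove the first claim.

Given the data, hypothesis $i$ is null with probability at most $\mathfrak l^*(X_i,Y_i)$. On any set of $J$ hypotheses, the averages of $\mathfrak l^*$ and $\mathfrak l_\theta$ differ by at most $n\omega/J$. Applying this to the rejection set of each of the two rules gives the remaining claims. ∎
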